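# Large-sample fibers of contingency tables given a fitted algebraic model: relation to sufficient statistics, cell bounds and Markov bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fiber of a released summary is the set of contingency tables that could have produced it, and it governs what the release discloses. Fibers are well studied for margins and for observed conditional frequencies. What analysts usually publish, however, is a fitted model.

We determine the fiber of an exact maximum likelihood estimate and the sample size $N$ for every algebraic model of joint or conditional probabilities. The model is fixed, and the table is a multinomial sample from a fixed positive distribution, which need not lie in the model. The estimate is assumed to converge to a nondegenerate local maximum, and the results hold with probability tending to one. The fiber is a union of fibers of the minimal sufficient statistic, obtained by rescaling blocks of that statistic. We characterize the models in which only one such fiber occurs. They include chain graph, multinomial logit and latent class models; in a latent class model the estimate determines the entire table. For rational parametrizations over $\mathbb Q$, $O(\log N)$ digits suffice. For a real-analytic loss and a generic sampling distribution, the fiber has $N^{o(1)}$ pieces.

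## 1. Introduction

Dobra et al. (2008) asked how the set of tables with given conditional frequencies differs from the set of tables with the corresponding margin. Slavković, Zhu and Petrović (2015) gave the following answer. Given $P(A|B)$ and $N$, the $j$th total of $B$ is a multiple $m_jx_j$ of the common denominator $m_j$ of column $j$. The fiber is a disjoint union of margin fibers, indexed by the positive solutions of $\sum_j m_jx_j=N$. They proposed extending the comparison to chain graphs and ancestral graphs.

Observed conditionals are the maximum likelihood estimate in a saturated conditional model, and the margin $[AB]$ is its sufficient statistic. Their question is therefore one case of a general problem.

**Problem 1.1.** *For a given model, describe the tables that share a maximum likelihood estimate and a sample size. When are they just the tables that share the minimal sufficient statistic?*

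We fix the setting. A table is a vector $\mathbf n\in\mathbb N^d$ with total $N$. A *model* is a real-analytic immersion $p:\Theta\to\mathbb R^d_{>0}$, where $\Theta\subset\mathbb R^k$ is open and connected and $k\ge1$. Connectedness is used only for analytic continuation and can be dropped if $p$ is rational. The model is *joint* if $\sum_cp_c=1$, and *conditional* if its entries $p_{i|j}$ sum to one in each column $j$. It is *algebraic* if the Zariski closure of $p(\Theta)$ has dimension $k$, as happens whenever $p$ is rational. Put
$$\ell_c=\log p_c,\qquad L_u=\sum_cu_c\ell_c,\qquad V=\{u\in\mathbb R^d: L_u\text{ is constant}\}.$$
The minimal sufficient statistic is $\mathbf n$ modulo $V$.

We observe $\mathbf n\sim\mathrm{Mult}(N,\pi)$, where $\pi$ is fixed and positive. We call $\pi$ *regular* if $L_\pi$ has a critical point $\theta_0$ with negative definite Hessian. For a joint model, every $\pi$ close enough to a point of the model is regular. The implicit function theorem continues $\theta_0$ to a local maximizer $\hat\theta(y)$ of $L_y$, analytic on an open convex cone around $\pi$. The released estimate is $\hat\theta=\hat\theta(\mathbf n)$. Among tables $\mathbf n'$ with total $N$, we compare
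$$\mathcal F_{\hat\theta}=\{\mathbf n':\nabla L_{\mathbf n'}(\hat\theta)=0\}
\qquad\text{and}\qquad
\mathcal F_V=\{\mathbf n':\mathbf n'-\mathbf n\in V\}.$$
The first set contains every table for which $\hat\theta$ is a local maximizer, however far from $\mathbf n$ it lies. We write *w.h.p.* for "with probability tending to one as $N\to\infty$".

Over the real numbers the estimate imposes only $k$ linear equations. The real fibers are studied as logarithmic Voronoi cells by Alexandr and Heaton (2021). Integer fibers can be much smaller: Efron (1975) constructed a curved trinomial family in which the estimate determines the sample. The principle that one real number can encode an integer vector also underlies Zadik and Gamarnik (2018). Balle, Cherubin and Hayes (2022) recover one record from a fitted generalized linear model when all other records are known. We know of no published description of $\mathcal F_{\hat\theta}$ for general models.

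Theorem 2.1 gives such a description, w.h.p., for every algebraic model and every regular $\pi$. Corollary 2.2 says exactly when the two fibers agree w.h.p., and Proposition 2.3 gives conditions that are easy to check. Theorem 2.4 bounds the fiber for analytic losses and generic $\pi$. Section 3 treats cell bounds, Markov bases, rounding, and graphical and latent class models. Section 4 contains examples, and the longer proofs are in Appendix A.

## 2. The Space of Tables with a Given Estimate

### 2.1. Table space decomposition

**Theorem 2.1.** *Let the model be algebraic and $\pi$ regular. There are nonzero integer linear forms $r_1,\dots,r_s$ with common kernel $V$, a partition of $\{1,\dots,s\}$ into blocks $B_1,\dots,B_b$, and rational $d\times d$ matrices $T_1,\dots,T_b$ with*
$$r_i(T_jy)=\begin{cases}r_i(y),& i\in B_j,\\ 0,& i\notin B_j,\end{cases}\tag{2.1}$$
*all independent of $N$, for which the following holds w.h.p.*

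*Put $g_j=\gcd\{r_i(\mathbf n):i\in B_j\}$. For $x\in\mathbb Z^b$, let $\mathcal F(x)$ be the set of tables $\mathbf n'$ with total $N$ such that*
$$r_i(\mathbf n')=x_j\,r_i(\mathbf n)/g_j\qquad\text{for all $j$ and all }i\in B_j .$$
*Then $\mathcal F_{\hat\theta}$ is the disjoint union of the sets $\mathcal F(x)$.*

Each nonempty $\mathcal F(x)$ is a fiber of the sufficient statistic, and $\mathcal F(g_1,\dots,g_b)=\mathcal F_V$. So the estimate conceals at most one integer per block, even if the sufficient statistic has far more than $k$ coordinates.

Write $\mathbf 1$ for the row vector of ones. If $\mathbf 1V=0$, then every nonempty $\mathcal F(x)$ satisfies the linear Diophantine equation
$$\sum_{j=1}^bm_jx_j=N,\qquad m_j=\mathbf 1T_j\mathbf n/g_j .\tag{2.2}$$

**Remark.** In the saturated model for $P(A|B)$, the forms $r_i$ are the entries of $[AB]$ and $[B]$, and the blocks are the levels of $B$. Then (2.2) is the equation of Slavković, Zhu and Petrović, whose decomposition holds in that case for every table with positive $B$ margin.

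Condition (2.1) determines $T_j$ up to a map into $V$. Call the block $B_j$ *free* if $T_j$ can be chosen with $\mathbf 1T_j=0$. A free block can be rescaled without changing the sample size.

**Corollary 2.2.** *In the setting of Theorem 2.1, the following are equivalent:*

*(a) $\mathcal F_{\hat\theta}=\mathcal F_V$ w.h.p.;*

*(b) no block is free.*

*If a block is free, then for large $N$ the fibers differ with probability bounded away from zero.*

### 2.2. Models with no free block

One rarely has to compute the blocks.

**Proposition 2.3.** *In the setting of Theorem 2.1, no block is free in either of the following cases.*

*(a) The model is joint and contains an analytic curve $\theta(t)$ with $p_c(\theta(t))\propto q_ce^{a_ct}$, where $a_1,\dots,a_d$ are distinct.*

*(b) The model is conditional, and no two columns have all their odds ratios constant on $\Theta$. Moreover, the response levels can be rescaled: for every $\theta$ there is an analytic map $\theta(\zeta)$ near $\zeta=(1,\dots,1)$, equal to $\theta$ there, with*
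$$p_{i|j}(\theta(\zeta))=\frac{\zeta_ip_{i|j}(\theta)}{\sum_{i'}\zeta_{i'}p_{i'|j}(\theta)} .$$

### 2.3. Size of the table space for analytic losses

Probit regression and many other estimators are not algebraic. For these we obtain a bound in place of an exact description. In the next theorem the $\ell_c$ are arbitrary real-analytic functions whose gradients at $\theta_0$ span $\mathbb R^k$. The definitions of $V$, regularity and $\mathcal F_{\hat\theta}$ are unchanged.

**Theorem 2.4.** *Let $\pi_0$ be regular. There are a neighborhood of $\pi_0$ and a nonzero homogeneous polynomial $F$ such that, for every $\pi$ in the neighborhood with $F(\pi)\ne0$ and every $\varepsilon>0$, the following hold w.h.p.*

*(i) Every $u\in\mathbb Z^d$ with $|u|\le N^{1-\varepsilon}$ and $\nabla L_u(\hat\theta)=0$ lies in $V$.*

*(ii) $\mathcal F_{\hat\theta}$ meets at most $N^\varepsilon$ classes modulo $V$.*

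It matters that $\hat\theta$ optimizes a function. Consider instead the two-step estimating equations $N\theta_i=n_i$ for $i\le4$ and $N\theta_5=\sum_{i\le4}\theta_in_{4+i}$. There are order $N^3$ ways to redistribute a small fraction of the counts $n_5,\dots,n_8$, but $\sum_in_in_{4+i}$ takes only $O(N^2)$ values. Taking differences gives at least order $N$ tables in the fiber, with different estimating equations.

## 3. Implications for cell bounds and Markov bases

### 3.1. Cell bounds and Markov bases

**Corollary 3.1.** *Let the model be algebraic with no free block, and let $\pi$ be regular. W.h.p., the sharp integer cell bounds given $(\hat\theta,N)$ equal those given the sufficient statistic. Any Markov basis for the matrix with rows $\mathbf 1,r_1,\dots,r_s$ then connects $\mathcal F_{\hat\theta}$.*

*Proof.* By Corollary 2.2, $\mathcal F_{\hat\theta}$ is w.h.p. a fiber of that matrix. ∎

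Multinomial logit models with intercepts, a full-rank design and distinct integer covariate vectors satisfy Proposition 2.3(b). Under that condition the sufficient statistic includes the whole margin $[B]$. Indeed, along the rescalings,
$$L_u=\sum_iu_{i+}\log\zeta_i-\sum_ju_{+j}\log Z_j(\zeta)+\text{const},\qquad Z_j(\zeta)=\sum_i\zeta_ip_{i|j}(\theta).$$
For general $\theta$ no two of the linear forms $Z_j$ are proportional, so $u\in V$ forces every $u_{+j}=0$. The fitted conditionals therefore disclose, w.h.p., the margin that was conditioned on.

### 3.2. Rounded estimates

**Proposition 3.2.** *Let the $p_c$ be rational functions with rational coefficients, and let $\pi$ be regular. There is a constant $C$ such that, w.h.p., $\mathcal F_{\hat\theta}$ is determined by $N$ and any $\tilde\theta$ with $|\tilde\theta-\hat\theta|\le N^{-C}$. If $\tilde\theta$ has $O(\log N)$ digits, a member of $\mathcal F_{\hat\theta}$ can be found in time polynomial in $\log N$.*

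*Proof.* The likelihood equations have a nonsingular Jacobian, so the entries of $\nabla\ell_c(\hat\theta(y))$ are algebraic over $\mathbb Q(y)$. After multiplication by some nonzero homogeneous $Q\in\mathbb Z[y]$, they are integral over $\mathbb Z[y]$. W.h.p. $Q(\mathbf n)\neq0$.

For a table $\mathbf n'$ with total $N$, each entry of $Q(\mathbf n)\nabla L_{\mathbf n'}(\hat\theta)$ is then an algebraic integer of bounded degree, with conjugates of size $N^{O(1)}$. A nonzero algebraic integer has norm at least one in absolute value. So for a suitable $C$, either $\nabla L_{\mathbf n'}(\hat\theta)=0$ or $\|\nabla L_{\mathbf n'}(\hat\theta)\|_\infty\ge N^{3-C}$.

Replacing $\hat\theta$ by $\tilde\theta$ changes the gradient by $O(N^{1-C})$. For large $N$, the fiber is thus cut out by the linear inequalities $\|\nabla L_{\mathbf n'}(\tilde\theta)\|_\infty\le N^{2-C}$. Integer programs with a fixed number of variables are solvable in polynomial time (Lenstra, 1983). ∎

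### 3.3. Graphical and latent class models

The model of complete independence contains a curve as in Proposition 2.3(a). To obtain it, assign a generic score to each level of each variable, and let $a_c$ be the sum of the scores in cell $c$.

DAG models and chain graph models (Lauritzen, 1996) have smooth rational parametrizations and contain the independence model. So do the binary models of acyclic directed mixed graphs, which include ancestral graphs without undirected edges (Evans and Richardson, 2014). For all of these, $\mathcal F_{\hat\theta}=\mathcal F_V$ w.h.p. at regular $\pi$. No Wermuth condition is needed.

With a hidden variable, the conclusion can be complete disclosure.

**Corollary 3.3.** *Consider a latent class model with at least two classes, restricted to parameters where it is an immersion. If $\pi$ is regular, then $\mathcal F_{\hat\theta}=\{\mathbf n\}$ w.h.p.*

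*Proof.* Multiplying $p_c$ by $e^{a_ct}$, with $a_c$ as above, and normalizing gives another latent class distribution. So Proposition 2.3(a) applies.

Write $p_c=F_c/\sum_{c'}F_{c'}$ with $F_c=\sum_h\prod_v\alpha_{h,v,c_v}$, where $h$ runs over classes and $v$ over variables. Each $F_c$ is multilinear, and its monomials have disjoint supports, so it is irreducible. No two $F_c$ are proportional, and none divides their sum. Hence $V=0$. ∎

For instance, take two classes and $r\ge3$ binary variables. At regular $\pi$, the $2r+1$ estimates and $N$ determine all $2^r$ counts w.h.p. By Proposition 3.2, $O(\log N)$ digits of each estimate suffice.

## 4. Examples

### 4.1. A $2\times2\times2$ example

In the downloading table of Slavković, Zhu and Petrović, the (yes, no) counts for the four building and gender groups are $(8,4),(2,9),(7,6),(3,11)$. They find $128{,}676$ tables with $N=50$ and the same $P(\text{Download}\mid\text{Gender})$.

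Suppose that we release instead the logistic regression on the two main effects. Its fitted "yes" counts are $n_{1j}+\sigma_j\tau$, where $\sigma=(1,-1,-1,1)$ and
$$(8+\tau)(9+\tau)(6+\tau)(3+\tau)=(4-\tau)(2-\tau)(7-\tau)(11-\tau).$$
This reduces to $5\tau^3+5\tau^2+156\tau+68=0$. The real root lies strictly between $-1/2$ and $-2/5$, so it is irrational.

Let $s_j$ be the group sizes. A table $\mathbf n'$ with group sizes $s_j'$ has the same fit exactly when, for some real $\tau'$,
$$n'_{1j}-\frac{s_j'}{s_j}(n_{1j}+\sigma_j\tau)=\sigma_j\tau'\qquad\text{for all }j.$$
Irrationality forces the ratios $s_j'/s_j$ to be equal, and $N=50$ makes them one. The fiber consists of the six tables with $n'_{1j}=n_{1j}+\sigma_jt$, $-3\le t\le2$. The bounds on the first cell are $[5,10]$, compared with $[0,27]$ for the conditional release.

### 4.2. A model with a free block

Let $p=(1-\beta,\ \beta\alpha,\ \beta\alpha(1-\alpha),\ \beta(1-\alpha)^2)$, with counts $n_0,\dots,n_3$. Then
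$$L_{\mathbf n}=(n_1+n_2)\log\alpha+(n_2+2n_3)\log(1-\alpha)+(N-n_0)\log\beta+n_0\log(1-\beta).$$
Here $V=0$, but the block $(n_1+n_2,\ n_2+2n_3)$ can be rescaled with $n_0$ and $N$ fixed. Both $(10,10,5,5)$ and $(10,8,8,4)$ give $(\hat\alpha,\hat\beta)=(1/2,2/3)$. By Corollary 2.2, the probability of such ambiguity does not tend to zero.

## 5. Conclusions

In large samples from a regular distribution, the decomposition found for observed conditionals holds for all algebraic models. An exact estimate reveals the sufficient statistic up to one scale factor per block, and the sample size removes every factor except those of free blocks.

Our results keep the model fixed, and we give no rate of convergence. The constant in Proposition 3.2 may be very large, so the proposition says nothing about the few digits printed in a typical report. For losses that do not come from algebraic models, we have bounded the fiber but have not determined it.

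## Appendix A: Proofs

Throughout, $y\in\mathbb R^d$ is a variable, $z=(y_1,\dots,y_{d-1})/\mathbf 1y$, and $z_N$ is the value of $z$ at $\mathbf n$. The letter $C$ denotes constants independent of $N$.

### A.1. Arithmetic of a random table

Let $\mathcal B_R$ be the set of integer vectors with total $N$ and $|n_c-N\pi_c|\le R\sqrt N$ for $c<d$. Its complement has probability at most $R^{-2}$. By Stirling's formula, each of its points has probability $O(N^{-(d-1)/2})$. So a property holds w.h.p. if, for each $R$, it fails on a fraction $o(1)$ of $\mathcal B_R$. We often use the following elementary fact.

(Z) *A nonzero homogeneous polynomial of bounded degree vanishes on a fraction $O(N^{-1/2})$ of $\mathcal B_R$, uniformly in its coefficients.*

The first lemma is a version of the sieve of Ekedahl (1991) with the total held fixed.

**Lemma A.1.** *Let finitely many homogeneous $P_i\in\mathbb Z[y]$ have no common nonconstant factor. For every $\varepsilon>0$, w.h.p. $1\le\gcd_iP_i(\mathbf n)\le N^\varepsilon$.*

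*Proof.* Use $N,n_1,\dots,n_{d-1}$ as variables, and induct on the largest $j$ for which $n_j$ occurs. If none occurs, some $P_i$ is a nonzero constant.

Otherwise regard the $P_i$ as polynomials in $n_j$, of degree at most $h$. Their coefficients have no common factor. By induction, the gcd $\kappa$ of the values of these coefficients is w.h.p. between $1$ and $N^{\varepsilon/2}$. By Gauss's lemma, the ideal generated by the $P_i$ contains a nonzero homogeneous $Q$ not involving $n_j$. W.h.p. $Q(\mathbf n)\ne0$.

Fix the variables other than $n_j$ so that both properties hold. The gcd is one of the $N^{o(1)}$ divisors of $Q(\mathbf n)$. Suppose that a divisor $e>N^\varepsilon$ divides all the $P_i$ at $h+1$ values of $n_j$. By Cramer's rule, $e$ divides $\kappa$ times the Vandermonde determinant of these values. They therefore span an interval of length at least $N^{\varepsilon/(h(h+1))}$. So each $e$ accounts for a fraction $O(N^{-\delta})$ of the values of $n_j$, for a fixed $\delta>0$. Now sum over $e$. ∎

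The next lemma rests on two known results.

**Counting theorem** (Pila, 2011, Theorem 3.6, refining Pila and Wilkie, 2006). *Let $Z$ be definable in the o-minimal structure $\mathbb R_{\rm an}$, and let $\varepsilon>0$. There are finitely many definable families of subsets of $Z$, each member being a relatively open subset of a semialgebraic manifold, such that the rational points of $Z$ of height at most $M$ lie in $O(M^\varepsilon)$ members.* We call the members *patches*.

**Thin sets** (Serre, 2008, Chapter 3, in particular Theorem 3.6.2). *Let $\Phi\in\mathbb Q[z][X]$ be monic and irreducible. The rational $z$ at which $\Phi(z,X)$ is reducible lie in the union of a hypersurface and finitely many sets $\{z: f(z,X)\text{ has a rational root}\}$. Here $f\in\mathbb Z[z][X]$ is monic, absolutely irreducible and of degree at least two in $X$. For each such $f$ there are $\rho<1$ and a set of primes $q$ of positive density such that $f(z,X)$ has a root in $\mathbb F_q$ for at most $\rho q^{d-1}$ points $z\in\mathbb F_q^{d-1}$.*

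It follows that $\Phi(z_N,X)$ is irreducible w.h.p. To see this, fix $f$ and an integer $h$. Since $N$ has at most $\log_2N$ prime factors, for large $N$ we can choose $h$ of the primes $q$ that are below $(\log N)^2$ and do not divide $N$. Their product is $o(\sqrt N)$. A rational root of $f(z_N,X)$ reduces to a root modulo each of them. So such a root exists on a fraction at most $\rho^h+o(1)$ of $\mathcal B_R$, and $h$ is arbitrary.

**Lemma A.2.** *Let $e=(e_1,\dots,e_m)^\top$ be functions of $z$, analytic near $z(\pi)$ and linearly independent over $\mathbb Q(z)$. Fix $A>0$. W.h.p., no nonzero integer row vector $a$ with $|a|\le N^A$ satisfies $a\,e(z_N)=0$.*

*Proof.* Let $K$ be the field of elements of $\mathbb R(z,e)$ that are algebraic over $\mathbb R(z)$. Write $e=Uf$, where $f$ lists a maximal $K$-independent subset of the $e_i$ and $U$ is a matrix over $K$.

We first show that, w.h.p., every relation $a$ satisfies $aU(z_N)=0$. Let $\Omega$ be a small closed ball around $z(\pi)$, with the zeros of the denominators of $U$ removed. Apply the counting theorem to
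$$Z=\{(z,a)\in\Omega\times\mathbb R^m: a\,e(z)=0,\ aU(z)\ne0\}.$$

Suppose that a patch projects onto a set of $z$ with interior. A patch is a countable union of semialgebraic sets, so one of them has a projection with interior. It then has an analytic semialgebraic section $a(z)$ over some ball. This gives a nontrivial relation $(aU)f=0$ with coefficients algebraic over $K$. But $K$ is algebraically closed in $\mathbb R(z,e)$, so the latter is linearly disjoint over $K$ from every algebraic extension of $K$. This contradicts the independence of $f$.

The projections of the patches thus have empty interior. In a definable family of subsets of $\mathbb R^{D}$ with empty interior, each member contains $O(M^{D-1})$ points of any product grid of side $M$. This follows by induction on $D$ from uniform finiteness of fibers. Each patch therefore accounts for a fraction $O(N^{-1/2})$ of $\mathcal B_R$, as do the zeros of the denominators. Since $O(N^{1/4})$ patches suffice, the first claim follows.

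The entries of $U$ are algebraic over $\mathbb Q(\tau,z)$ for some finite list $\tau$ of algebraically independent real numbers. They generate an extension $\mathbb Q(\tau,z,\gamma)$. We may choose $\gamma$ with monic minimal polynomial $\Phi\in\mathbb Q[\tau,z][X]$, of degree $h$ say. For some nonzero polynomial $Q$,
$$Q(\tau,z)\,U=\sum_{\alpha}\sum_{l<h}U_{\alpha,l}(z)\,\tau^\alpha\gamma^l,$$
where the $U_{\alpha,l}$ are matrices over $\mathbb Q[z]$. Their common left kernel over $\mathbb Q(z)$ is zero, by the independence of the $e_i$. By (Z), the same holds w.h.p. at $z_N$.

Hilbert's irreducibility theorem gives a rational $\tau_0$ for which $\Phi(\tau_0,z,X)$ is irreducible. W.h.p. $\Phi(\tau_0,z_N,X)$ is irreducible over $\mathbb Q$, and then $\Phi(\tau,z_N,X)$ is irreducible over $\mathbb Q(\tau)$. The numbers $\tau^\alpha\gamma(z_N)^l$ with $l<h$ are thus w.h.p. defined and linearly independent over $\mathbb Q$. Hence $aU(z_N)=0$ forces every $aU_{\alpha,l}(z_N)=0$, and so $a=0$. ∎

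Now let $\Xi$ be a matrix of analytic functions of $z$ with $d$ columns, and put
$$\mathcal W=\{w\in\mathbb Q(y)^d:\Xi w=0\}.$$
Write $\Xi=\sum_j\Xi_je_j$, where the $\Xi_j$ are matrices over $\mathbb Q(z)$ and the $e_j$ form a maximal $\mathbb Q(z)$-independent set of entries. Then $\mathcal W$ is the common kernel of the $\Xi_j$.

The Plücker coordinates $P_S$ of $\mathcal W$ can be taken to be homogeneous integer polynomials of equal degree, with no common nonconstant factor. Suppose $P_S\not\equiv0$. For $u\in\mathbb Z^d$, let $w_{S,u}$ be the element of $\mathcal W$ whose coordinates in $S$ are those of $u$. It is linear in $u$ and homogeneous of degree zero in $y$, and $P_Sw_{S,u}\in\mathbb Z[y]^d$.

**Lemma A.3.** *W.h.p., every $u\in\mathbb Z^d$ with $|u|\le N$ and $\Xi(z_N)u=0$ satisfies $\Xi_j(z_N)u=0$ for all $j$, and $w_{S,u}(\mathbf n)=u$ whenever $P_S\not\equiv0$.*

*Proof.* Each row of $\Xi(z_N)u=0$ is a relation among the $e_j(z_N)$ with rational coefficients of height $N^{O(1)}$. These coefficients vanish by Lemma A.2. By (Z), w.h.p. the stacked matrix of the $\Xi_j$ has its generic rank at $z_N$, and no nonzero $P_S$ vanishes at $\mathbf n$. A vector in its kernel is then determined by its coordinates in $S$. ∎

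### A.2. Proof of Theorem 2.1

Let $\Psi(y)$ be the $k\times d$ matrix with columns $\nabla\ell_c(\hat\theta(y))$. It has rank $k$. Take $\Xi=\Psi$ above, and put
$$H(y)=\nabla^2L_y(\hat\theta(y)),\qquad G_w(y)=\nabla^2L_{w(y)}(\hat\theta(y)).$$
Differentiating $\Psi y=0$ gives $D\hat\theta=-H^{-1}\Psi$, so $\hat\theta$ is a submersion. Differentiating $\Psi w=0$ for $w\in\mathcal W$ gives
$$\Psi\,Dw=G_wH^{-1}\Psi .\tag{A.1}$$
Since $\Psi$ is onto, every eigenvalue of $G_wH^{-1}$ is an eigenvalue of the Jacobian matrix $Dw$.

**Step 1: integrality of eigenvalues.** Put $g=\gcd_SP_S(\mathbf n)$. Let $\mathbf n'\in\mathcal F_{\hat\theta}$, and let $\lambda$ be an eigenvalue of $\nabla^2L_{\mathbf n'}(\hat\theta)H(\mathbf n)^{-1}$. Then $|\lambda|\le C$.

By Lemma A.3 and (A.1), $\lambda$ is an eigenvalue of $Dw_{S,\mathbf n'}(\mathbf n)$ for every $S$ with $P_S\not\equiv0$. This matrix has entries in $P_S(\mathbf n)^{-2}\mathbb Z$. So every $P_S(\mathbf n)^2\lambda$ is an algebraic integer, and hence so is $g^2\lambda$.

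**Step 2: the forms $r_i$.** These are the critical slopes studied by Sattelberger and van der Veer (2023). The residue argument goes back to Kapranov (1991) and Huh (2014).

Near $\theta_0$, use $k$ of the $p_c$ as parameters. This changes neither $\mathcal W$ nor the eigenvalues above. The derivatives of the $\ell_c$ are now rational functions on the Zariski closure $Y$ of the model. Put $\hat p=p\circ\hat\theta$. Because $\det H\neq0$, the field $E=\mathbb C(y,\hat p)$ is a finite extension of $\mathbb C(y)$. The likelihood equations give
$$\sum_cy_c\,d\hat p_c/\hat p_c=0 .$$

Let $\nu$ be a discrete valuation of $E$ lying over an irreducible $f\in\mathbb C[y]$. Taking the residue at $\nu$ shows that $f$ divides $\sum_c\nu(\hat p_c)y_c$. So either all $\nu(\hat p_c)$ vanish, or $f$ is proportional to this integer linear form. The second case occurs for finitely many $\nu$. Let $r_1,\dots,r_s$ be the resulting forms, up to proportionality.

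If $u\in V$, then $\sum_cu_c\,d\hat p_c/\hat p_c=0$, and residues give $r_i(u)=0$ for all $i$.

Conversely, the common kernel of the $r_i$ is spanned by integer vectors $u$. For such $u$, the monomial $\prod_c\hat p_c^{u_c}$ has valuation zero at every $\nu$. Its monic minimal polynomial over $\mathbb C(y)$ therefore has polynomial coefficients. They are homogeneous of degree zero, so they are constant. The monomial is then constant, and $u\in V$ because $\hat\theta$ is a submersion.

**Step 3: the forms give eigenvalues.** We claim that for $w\in\mathcal W$ and each $i$, the function $\lambda=r_i(w)/r_i(y)$ is an eigenvalue of $G_wH^{-1}$.

Put $\varphi=w-\lambda y$. Then $\varphi\in\mathcal W$, $r_i(\varphi)=0$ and $G_\varphi=G_w-\lambda H$. Suppose that $\det G_\varphi\not\equiv0$.

Near a general $y_0\in\mathbb C^d$, the conjugates of $\hat p$ over $\mathbb C(y)$ are holomorphic germs $p^{(l)}$. Their values are smooth points of $Y$ with nonzero coordinates, at which the chosen parameters are local coordinates. The relations
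$$\Psi y=\Psi\varphi=0,\qquad \det H\neq0,\qquad \det G_\varphi\ne0$$
hold in $E$, so they hold for each conjugate. Each $p^{(l)}(y_0)$ is therefore a nondegenerate critical point both for the data $y_0$ and for $y_1=\varphi(y_0)$.

By linearity, it is critical for all data on the complex line through $y_0$ and $y_1$, and nondegenerate with finitely many exceptions. Join $y_0$ to $y_1$ by a path in this line that avoids the exceptions. The implicit function theorem continues every germ $p^{(l)}$ along the path, with constant value on the path. The coefficients of
$$\prod_l\bigl(X-p_c^{(l)}\bigr)\qquad\text{and}\qquad\prod_l\bigl(X-1/p_c^{(l)}\bigr)$$
are rational functions of $y$, and we have shown that they are holomorphic at $y_1$.

However, $\nu(\hat p_c)\ne0$ for some $c$ and some $\nu$ over $r_i$. One of these coefficients therefore has a pole along the hyperplane $r_i=0$, which contains $y_1$. This contradiction proves the claim.

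**Step 4: the blocks.** Let $\mathcal A$ be the set of $\lambda\in\mathbb Q^s$ for which some rational matrix $T$ satisfies
$$Ty\in\mathcal W\qquad\text{and}\qquad r_i(Ty)=\lambda_ir_i(y)\ \text{ for all }i.$$
It is a subspace containing $(1,\dots,1)$. If $Ty,T'y\in\mathcal W$, then (A.1) with $w=Ty$ gives $\Psi TT'y=0$. So $\mathcal A$ is closed under coordinatewise multiplication.

A unital subalgebra of $\mathbb Q^s$ is spanned by the indicator vectors of a partition. This defines the blocks $B_j$ and matrices $T_j$ satisfying (2.1). Any other rational solution of (2.1) differs from $T_j$ by a map into $V$, so it also gives an element of $\mathcal W$.

**Step 5: conclusion.** W.h.p. all $r_i(\mathbf n)\ne0$. For $\mathbf n'\in\mathcal F_{\hat\theta}$, put $\lambda_i=r_i(\mathbf n')/r_i(\mathbf n)$. By Step 3 with $w=w_{S,\mathbf n'}$, and Step 1,
$$\lambda_i\in g^{-2}\mathbb Z,\qquad|\lambda_i|\le C.$$
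By Lemma A.1, w.h.p. $g\le N^\varepsilon$. Taking $\varepsilon$ small, we see that $\lambda$ lies in a nonrandom set $\Lambda_N$ of $O(N^{1/4})$ vectors.

Fix $\lambda\in\Lambda_N\setminus\mathcal A$, and consider the linear system in $u$
$$\Xi_ju=0\ \text{ for all }j,\qquad r_i(u)=\lambda_ir_i(y)\ \text{ for all }i.$$
It has no solution over $\mathbb Q(y)$. Otherwise the second group of equations would also have a linear solution $Ty$. The two solutions would differ by a $V$-valued function, which would put $\lambda$ in $\mathcal A$.

So the augmented matrix has a nonzero minor of size greater than the generic rank of the coefficient matrix. Its numerator is homogeneous of bounded degree. By Lemma A.3, it vanishes at $\mathbf n$ if $\lambda$ arises from some $\mathbf n'\in\mathcal F_{\hat\theta}$. By (Z) and a union bound, this happens for some $\lambda\in\Lambda_N\setminus\mathcal A$ on a fraction $O(N^{-1/4})$ of $\mathcal B_R$.

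Thus w.h.p. every $\lambda$ that arises has a constant value $\mu_j$ on each block $B_j$. Since $\mu_jr_i(\mathbf n)\in\mathbb Z$ for all $i\in B_j$, the number $x_j=\mu_jg_j$ is an integer, and $\mathbf n'\in\mathcal F(x)$.

Conversely, if $\mathbf n'\in\mathcal F(x)$, then $\mathbf n'-\sum_j(x_j/g_j)T_j\mathbf n\in V$. Hence $\Psi(\mathbf n)\mathbf n'=0$. Taking totals gives (2.2) when $\mathbf 1V=0$. ∎

### A.3. Proof of Corollary 2.2

Suppose that no block is free. Then $\mathbf 1V=0$. Otherwise we could pick a rational $v\in V$ with total one and replace $T_j$ by $T_j-v\mathbf 1T_j$.

In the notation of Step 5, every $\mathbf n'\in\mathcal F_{\hat\theta}$ therefore gives
$$\sum_j(\mu_j-1)\,\mathbf 1T_j\mathbf n=0 .$$
If $\mu_l\ne1$, this linear form in $\mathbf n$ is nonzero, because its composition with $T_l$ is $(\mu_l-1)\mathbf 1T_l$. By (Z) and a union bound over $\Lambda_N$, w.h.p. all $\mu_j=1$. This proves (a).

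Now suppose that $T=T_j$ has $\mathbf 1T=0$. Let $D$ be a common denominator of its entries. Let $e$ be a unit coordinate vector, and put $v=T(e-Te)$. Then $v\in V$ and $\mathbf 1v=0$.

Fix a large prime $q\nmid D$. The multinomial distribution equidistributes modulo $q$ among the residue vectors with total $N$. So the event $\mathbf n\equiv N(e-Te)\pmod q$ has probability tending to $q^{1-d}$. On this event
$$u=D^2(T\mathbf n-Nv)/q$$
is an integer vector with total zero, $\Psi(\mathbf n)u=0$, and $|u|\le CN/q$, where $C$ does not depend on $q$. Outside an event of vanishing probability, $\mathbf n+u$ is a table, and $r_i(u)=D^2r_i(\mathbf n)/q\ne0$ for $i\in B_j$. Then $\mathbf n+u\in\mathcal F_{\hat\theta}\setminus\mathcal F_V$. ∎

### A.4. Proof of Proposition 2.3

Suppose that $T=T_j$ has $\mathbf 1T=0$. Let $\Psi_\theta$ be the matrix with columns $\nabla\ell_c(\theta)$. Its row space is the tangent space of the log-model $\ell(\Theta)$, whose points we write as row vectors. By (A.1) and analytic continuation, right multiplication by $T$ preserves this row space for every $\theta$. Equivalently, $T$ preserves $\ker\Psi_\theta$.

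By (2.1), $T$ acts as a projection on the annihilator of $V$. Fix $\theta_1$ and write
$$\ell(\theta)-\ell(\theta_1)=f(\theta)+\tilde f(\theta),\qquad f(\theta)=(\ell(\theta)-\ell(\theta_1))T.$$
The ranks of $f$ and $\tilde f$ add up to $k$, so both are locally constant. Their local images are manifolds whose product has dimension $k$. The log-model is therefore locally open in this product. In particular:

$(*)$ *If $\theta,\theta'$ are near $\theta_1$ and $f(\theta')=0$, then $\bigl(p_c(\theta')e^{f_c(\theta)}\bigr)_c$ lies in the model.*

We show that $f=0$ near $\theta_1$. Then the image of $T$ lies in $V$, contradicting (2.1).

(a) Since $p(\theta)\in\ker\Psi_\theta$, also $Tp(\theta)\in\ker\Psi_\theta$. The tangent vector of $\ell(\theta(t))$ is $a$ minus a multiple of $\mathbf 1$, so $aTp(\theta(t))=0$. The $a_c$ are distinct, so the vectors $p(\theta(t))$ span $\mathbb R^d$ on every interval. Hence $aT=0$.

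Take $\theta_1$ on the curve. Then $f$ vanishes on the curve, and $(*)$ gives
$$\sum_cp_c(\theta(t))\bigl(e^{f_c(\theta)}-1\bigr)=0$$
on an interval of $t$. Thus $f(\theta)=0$.

(b) Take a general $\theta_1$. Put $q_{ij}=p_{i|j}(\theta_1)$ and $Z_j=\sum_iq_{ij}\zeta_i$. No two of the forms $Z_j$ are proportional, and none is proportional to a $\zeta_i$.

Let $a_h$ and $\mathbf 1_j$ be the indicator vectors of response level $h$ and of column $j$. At $\theta(\zeta)$, the vector $a_h-\sum_j(q_{hj}\zeta_h/Z_j)\mathbf 1_j$ is tangent to the log-model. The array with entries $q_{il}\zeta_i$ in column $l$ and zeros elsewhere lies in $\ker\Psi_{\theta(\zeta)}$, and so does its image under $T$. Therefore
$$\sum_i(a_hT)_{il}\,q_{il}\zeta_i=\sum_j\frac{q_{hj}\zeta_h}{Z_j}\sum_i(\mathbf 1_jT)_{il}\,q_{il}\zeta_i .\tag{A.2}$$
The left side has no poles, so each inner sum is a multiple of $Z_j$. That is, $(\mathbf 1_jT)_{il}=\kappa_{jl}\,q_{ij}/q_{il}$ for some $\kappa_{jl}$.

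The matrix $T$ does not depend on $\theta_1$. If $\kappa_{jl}\ne0$ with $j\ne l$, the odds ratios between columns $j$ and $l$ would thus be constant. So $\mathbf 1_jT=\kappa_{jj}\mathbf 1_j$, and $\mathbf 1T=0$ gives $\kappa_{jj}=0$. Now (A.2) gives $a_hT=0$ for every $h$.

Hence $f(\theta(\zeta))=0$. By $(*)$, $\sum_iq_{ij}\zeta_i(e^{f_{ij}(\theta)}-1)=0$ for all $j$ and all $\zeta$ near $(1,\dots,1)$. Again $f(\theta)=0$. ∎

### A.5. Proof of Theorem 2.4

Lemmas A.1–A.3 and identity (A.1) do not use algebraicity. For $m\ge0$, let $\Xi^m$ be the matrix of all partial derivatives of the $\ell_c$ of orders $1,\dots,m+1$, evaluated at $\hat\theta(y)$. Let $\mathcal W^m$ be its space of rational solutions.

At $\pi_0$ the kernels of the $\Xi^m$ decrease to $V$, so they equal $V$ from some $m_0$ on. By semicontinuity of rank, $\ker\Xi^{m_0}=V$ on a neighborhood of $\pi_0$. Let $F$ be the product of one nonzero Plücker coordinate of each $\mathcal W^m$ with $m<m_0$.

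Fix $m<m_0$. We show that, w.h.p., every integer $u$ with $|u|\le N^{1-\varepsilon}$ and $\Xi^m(z_N)u=0$ also satisfies $\Xi^{m+1}(z_N)u=0$. This gives (i) by induction.

Let $P_S$ be the Plücker coordinates of $\mathcal W^m$, and $g=\gcd_SP_S(\mathbf n)$. By Lemma A.3, $u=w_{S,u}(\mathbf n)$. For $v\in\{0,\dots,m\}^d$, put $w'=\partial_v^mw_{S,u}$.

For any $w\in\mathcal W^m$ and $1\le j\le m+1$, differentiating $\nabla^jL_w(\hat\theta)=0$ gives
$$\nabla^jL_{\partial_vw}(\hat\theta)=-\nabla^{j+1}L_w(\hat\theta)[\partial_v\hat\theta].$$
Applying this $m$ times shows that $w'\in\mathcal W^0$ and
$$G_{w'}(\mathbf n)=(-1)^m\,\nabla^{m+2}L_u(\hat\theta)[\partial_v\hat\theta,\dots,\partial_v\hat\theta,\,\cdot\,,\,\cdot\,].\tag{A.3}$$
This symmetric matrix does not depend on $S$.

Let $\lambda$ be an eigenvalue of $G_{w'}(\mathbf n)H(\mathbf n)^{-1}$. By (A.1), it is an eigenvalue of $Dw'(\mathbf n)$, whose entries lie in $P_S(\mathbf n)^{-(m+2)}\mathbb Z$. As in Step 1, $g^{m+2}\lambda$ is an algebraic integer.

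Now choose $S$ with $P_S(\pi)\neq0$. By homogeneity, $\|Dw'(\mathbf n)\|\le C|u|/N\le CN^{-\varepsilon}$. All conjugates of $\lambda$ are eigenvalues of this rational matrix. By Lemma A.1, w.h.p. $g^{m+2}\le N^{\varepsilon/2}$. So all conjugates of the algebraic integer $g^{m+2}\lambda$ have modulus less than one, and $\lambda=0$.

Since $H$ is definite and $G_{w'}$ is symmetric, $G_{w'}H^{-1}$ is diagonalizable. Hence (A.3) vanishes for all $v\in\{0,\dots,m\}^d$. It is a polynomial of degree $m$ in $v$, so it vanishes for all real $v$. As $\hat\theta$ is a submersion, $\nabla^{m+2}L_u(\hat\theta)=0$. This proves (i).

For (ii), cover the tables with total $N$ by $O(N^{\varepsilon/2})$ cubes of diameter $N^{1-\varepsilon/(2d)}$. By (i), the members of $\mathcal F_{\hat\theta}$ in one cube are congruent modulo $V$. ∎
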